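# A power law for the convergence of nearest-neighbor constraint removal planning

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies the convergence rate of Hauser's planner for minimum constraint removal (MCR), run with exact discrete search, uniform sampling in a convex subset of $\mathbb R^d$ ($d\ge2$), and a fixed number $m\ge2$ of nearest neighbors. Suppose that the straight path is suboptimal, and that some optimal path has positive clearance and meets obstacle boundaries only by crossing them transversally at smooth points. We prove that the planner is still suboptimal after $N$ iterations with probability $N^{-\gamma+o(1)}$. The exponent depends only on $m$ and $d$, and lies between $m/8$ and an absolute multiple of $m$. On these instances the planner is therefore probabilistically complete, but it never converges exponentially. An example with two convex obstacles shows that goal biasing does not remove the lower bound. The same exponent governs the incremental $m$-nearest probabilistic roadmap.

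**Keywords:** Motion planning, probabilistic completeness, convergence rates, nearest-neighbor graphs

## 1. Introduction

A sampling-based planner is useful only if its chance of failure falls quickly as it runs. The classical guarantees are exponential in the number of samples, both for probabilistic roadmaps (PRMs) that test all nearby pairs (Hsu et al., 1997; Kavraki et al., 1998) and for rapidly-exploring random trees (RRTs) (LaValle and Kuffner, 2001; Kleinbort et al., 2019).

Hauser (2014) introduced a planner that seeks a path violating as few obstacles as possible. His Theorem 4 asserts probabilistic completeness, by comparison with an RRT grown after an optimal set of obstacles has been deleted. The planner may connect each new milestone either to all milestones within a fixed radius or to its $m$ nearest neighbors. The experiments use the second rule, with $m=10$.

Work on the complexity of MCR (Erickson and LaValle, 2013; Kumar et al., 2022) and on search in a given graph (Thomas et al., 2026) does not address this rate. For ordinary planning, Karaman and Frazzoli (2011) showed that the batch 1-nearest roadmap is incomplete and that logarithmically many neighbors suffice. Solovey and Kleinbort (2020) studied the critical connection radius, and Shaw et al. (2024) treated nearest-neighbor roadmaps through an effective radius. We know of no earlier convergence rate for incremental roadmaps with constant $m$.

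This paper establishes the following, under the hypotheses of Section 2.

- The failure probability is at least $N^{-\gamma-o(1)}$. So under the nearest-neighbor rule the planner cannot dominate an RRT, and the comparison does not prove completeness.
- Completeness nevertheless holds for every $m\ge2$ on regular instances, with a matching exponent. The obstacles, the clearance and the step size affect only the $o(1)$ term.
- The lower bound can persist however freely the goal is connected.

The exponent measures how long one milestone can avoid becoming a neighbor of later samples. Away from obstacle boundaries the roadmap is an on-line nearest-neighbor graph (Penrose and Wade, 2008). We borrow two familiar ideas: advancing along a chain of balls, as in Kleinbort et al. (2019), and the small displacement of ancestral lines in nearest-neighbor trees, as in Aldous (2018).

## 2. The planner and its convergence rate

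**Input.** A compact convex set $\mathcal C\subset\mathbb R^d$ of volume 1 with $d\ge2$, open obstacles $O_1,\dots,O_n$, and endpoints $q_s,q_g$.

The *cover* of a path is the set of obstacles that it meets. An optimal cover is a smallest cover of a path from $q_s$ to $q_g$, and such a path is its *witness*. Let $\Gamma$ be the union of the obstacle boundaries.

**Definition.** An instance is *clear* if $q_s,q_g\notin\Gamma$, the segment $q_sq_g$ is not optimal, and some optimal cover $S^\star$ has a witness at positive distance from $\partial\mathcal C$ and from the obstacles outside $S^\star$. It is *regular* if this witness can also be chosen simple and polygonal, meeting $\Gamma$ only in finitely many transversal crossings, near each of which $\Gamma$ is a $C^2$ hypersurface.

Every clear instance with semialgebraic obstacles is regular. Indeed, $\Gamma$ is then a smooth hypersurface outside a set of dimension at most $d-2$, and a generic perturbation of the witness suffices.

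The roadmap is undirected and starts as the edge $q_sq_g$. Let $c^\star$ be the smallest cover size of a roadmap path from $q_s$ to $q_g$. The limit $k$ starts at the number of obstacles containing an endpoint, rises by one every $N_{raise}$ iterations, and is capped at $c^\star-1$. A milestone is *active* if a roadmap path from $q_s$ reaches it with a cover of size at most $k$. One iteration is as follows.

1. Draw $z$ uniformly from $\mathcal C$. Let $p$ be the nearest active milestone in the Euclidean metric.
2. For $j=0,\dots,j_0$, test the point $q$ of $pz$ at distance $2^{-j}\min(\delta,|z-p|)$ from $p$. It passes if some roadmap path from $q_s$ to $p$, extended by $pq$, has a cover of size at most $k$.
3. The first point that passes, if any, becomes a milestone joined to its *parent* $p$.
4. Join it to each of its $m$ nearest earlier milestones that is closer than $\delta$.

This is Hauser's planner with exact search, with bisection read as retreat toward the parent. Let $\tau$ be the number of iterations until $c^\star=|S^\star|$. We consider the planner only up to that moment.

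**Theorem 1.** *Fix $m,d\ge2$ and any $\delta>0$, $j_0$ and $N_{raise}$. Let $\gamma=\gamma(m,d)$ be the constant of Theorem 2. Every clear instance satisfies $\Pr(\tau>N)\ge N^{-\gamma-o(1)}$, and every regular instance satisfies*
$$\Pr(\tau>N)=N^{-\gamma+o(1)}.$$

For the proof we perform iterations at the times of a rate-one Poisson process, so that the samples form a unit Poisson process in space and time. By monotonicity and Poisson concentration, this does not change the exponent.

Fix an open neighborhood $F\subset\mathcal C$ of the witness that misses the obstacles outside $S^\star$. *Components* always refer to the subgraph of edges lying in $F$. The component of $q_s$ is *blue*, and the problem is solved once $q_g$ is blue. After $N_{raise}|S^\star|$ iterations we have $k\ge|S^\star|$, and hence:

**(B)** Blue milestones are active. If the nearest active milestone to a sample is blue, and the segment between them lies in $F$ and is shorter than $\delta$, then the sample becomes a blue milestone.

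An *epoch* is a maximal period in which $c^\star$ is constant. There are at most $n$ epochs, and within each the active set only grows. Put $\beta=2^{j_0}$ and $\kappa=1/(\beta+2)$. The *depth* of $x$ is the minimum of $\delta$ and the distance from $x$ to $\Gamma\cup(\mathbb R^d\setminus F)$.

**Lemma 1.**

*(a) The parent $p$ of a new milestone $q$ is its nearest active milestone. If $|q-p|<\delta/\beta$, the sample is within $\beta|q-p|$ of both $p$ and $q$.*

*(b) For $u<\delta/\beta$, the number of milestones in $B(x,u)$ is at most $3^dn+2$ plus the number of samples so far in $B(x,(\beta+1)u)$.*

*(c) If $x$ has positive depth and an active milestone lies within $\kappa\,\mathrm{depth}(x)$ of it, then an iteration creates a milestone at $x$ exactly when its sample is $x$.*

*Proof.* Part (a) follows from step 2 and the convexity of Voronoi cells.

For (b), milestones of one epoch whose parent edges have length at least $u$ are $u$-separated, so at most $3^d$ of them lie in the ball. The other milestones, apart from the endpoints, are within $\beta u$ of their samples.

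For (c), suppose that either the sample or the new milestone is $x$. By (a), the segment from the nearest active milestone to the sample is shorter than $\delta$ and misses $\Gamma$. It enters no new obstacle, so the first test passes. □

A *core* is a ball $A$, of radius $\varrho$ say, such that the concentric ball $2A$ has depth at least $3\varrho/\kappa$ throughout. It is *occupied* if it contains an active milestone. By (c), while $A$ is occupied the new milestones in $2A$ are exactly the new samples there.

## 3. Analysis of an isolated milestone

Let $\mathbb B$ be the ball of volume 1 centered at the origin, and let points arrive in it as a unit Poisson process. The *zone* $Z_t$ consists of those $x\in\frac12\mathbb B$ for which fewer than $m$ points have arrived in $B(x,|x|)$ before time $t$. A *hit* is an arrival in the current zone. Let $\pi(T)$ be the probability of no hit by time $T$.

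A set *shields* a point $u$ at radius $\varrho$ if, whenever $|x-u|\ge\varrho/2$, at least $m$ of its points are closer to $x$ than $u$ is. Take a $\varrho/4$-net of the sphere of radius $\varrho/2$ about $u$, and center a ball of radius $\varrho/4$ at each net point. Every such $B(x,|x-u|)$ contains one of these balls. So $m$ points in each ball form a shield.

**Theorem 2.** *The limit $\gamma(m,d)=\lim_{T\to\infty}-\log\pi(T)/\log T$ exists, and*
$$m/8\le\gamma(m,d)\le6000\,m,\qquad \limsup_{d\to\infty}\gamma(m,d)\le m .$$

*Proof.* Write $v(x)=\operatorname{vol}B(x,|x|)$ and $I=\int_0^T\operatorname{vol}(Z_t)\,dt$. Let $Q$ be the law of the process in which arrivals in the zone are discarded, the zone being computed from the retained points. By the likelihood formula for point processes (Daley and Vere-Jones, 2003), $Q$ has density $\mathbf 1_{\text{no hit}}\,e^I$ with respect to the Poisson law. Jensen's inequality and Cauchy–Schwarz give
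$$e^{-\mathbb E_QI}\le\pi(T)\le(\mathbb E\,e^{-I})^{1/2}.\tag{1}$$

*Upper bound on $\pi$.* Put $\alpha=m/3$, $t_0=2^d\alpha$ and $\ell=\log(T/t_0)$. The set $H=\{(x,t):t_0\le t\le T,\ tv(x)\le\alpha\}$ has measure $\alpha\ell$. For a space-time point $p$, let $w(p)$ be the measure of those $(x,t)\in H$ with $p\in B(x,|x|)\times[0,t)$. A point of $H$ outside the zone is counted by at least $m$ arrivals, so
$$I\ge\alpha\ell-\frac1m\sum_{\text{arrivals }p}w(p).$$
If $t_1<\dots<t_j$, the corresponding $j$ cylinders intersect in measure at most $t_1v(x_j)$. Integrating over $H^j$ yields
$$\int w^j\le j!\,\frac{\alpha^{j+1}}2\int_{t_0<t_1<\dots<t_j<T}\frac{t_1}{t_j}\prod_{i=1}^j\frac{dt_i}{t_i}\le j!\,\frac{\alpha^{j+1}\ell}2 .$$
By the exponential formula for Poisson processes,
$$\log\mathbb E\,e^{-I}\le-\alpha\ell+\frac{\alpha\ell}2\sum_{j\ge1}3^{-j}=-\frac{m\ell}4 .$$
Thus $\pi(T)\le(T/t_0)^{-m/8}$.

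*Lower bound on $\pi$.* Let $u_0=5120m$ and $\varphi(u)=\min(1,(u_0/u)^8)$. We claim that $Q(x\in Z_t)\le\varphi(tv(x))$. This is trivial outside $\frac12\mathbb B$. Proceeding inward, assume it for all $x'$ with $v(x')\ge1.5\,v(x)$, and let $u=tv(x)>u_0$. The region
$$\{(x+y,t'):\ y\cdot x\ge0,\ |x|/\sqrt2\le|y|<|x|,\ 0.8t\le t'<t\}$$
has measure $\mu\ge u/20\ge4m$. On it $v(x+y)\ge1.5\,v(x)$ and $t'v(x+y)\ge1.2u$.

If $x\in Z_t$, then either fewer than $3\mu/4$ points arrive in this region or at least $\mu/2$ of them are discarded. The expected number discarded is at most $\mu\varphi(1.2u)$. The Chernoff and Markov inequalities give
$$Q(x\in Z_t)\le e^{-u/640}+2\varphi(1.2u)\le(e^{-8}+\tfrac12)\varphi(u),$$
which proves the claim. Hence $\mathbb E_Q\operatorname{vol}(Z_t)\le\min(1,8u_0/(7t))$, and (1) gives $\pi(T)\ge e^{-1}T^{-6000m}$ for $T\ge1$.

Now fix $u$ and let $d\to\infty$. All but an $o(1)$ fraction of $B(x,|x|)\times[0,t)$ has $|x'|\ge1.2|x|$ and $t'\ge t/d$. The expected number of points discarded from that part is at most $u\varphi(1.2^du/d)=o(1)$. So $Q(x\in Z_t)\le\Pr(\mathrm{Poisson}(u)<m)+o(1)$. The main term integrates to $m$ over $u>0$. Domination by $\varphi$ gives $t\,\mathbb E_Q\operatorname{vol}(Z_t)\le m+o(1)$ uniformly in $t$, and (1) gives the bound in high dimension.

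*Existence of the limit.* Let $\lambda=T/\log^2T$, and let $B(0,\varrho)$ have volume $1/\lambda$. At time $T$ the origin is shielded at radius $\varrho$, except with probability $e^{-\Omega(\log^2T)}\le\pi(T)/2$. Given a shield, no further hit occurs if the later arrivals in $B(0,\varrho)$, rescaled and taken alone, have no hit. Therefore
$$\pi(S)\ge\pi(T+S)\ge\tfrac12\pi(T)\,\pi(S/\lambda).$$
Iteration shows that $\limsup_S(-\log\pi(S)/\log S)\le-\log(\pi(T)/2)/\log\lambda$. Let $T\to\infty$ along a sequence that attains the lower limit. □

## 4. Lower bounds on the failure probability

### 4.1. Every clear instance converges slowly

*Proof of the lower bound in Theorem 1.* Choose a small core $A$ of radius $\varrho$ centered at $q_g$. We prescribe finitely many initial samples, each up to a small tolerance. This event has positive probability.

The first $m+N_{raise}|S^\star|$ samples lie very near $q_s$. Because obstacles are open, a segment from any of them to $q_g$ meets every obstacle that $q_sq_g$ meets. No optimal path can use such an edge.

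The next samples follow the witness in tiny steps until they reach the sphere of radius $\varrho/2$ about $q_g$. They then tour that sphere and build a shield. By (B), all of them become blue milestones. With steps much shorter than $\varrho/m$, each has $m$ predecessors closer than $q_g$, so none is joined to $q_g$.

From then on $A$ is occupied, and no new milestone outside $\frac12A$ can be joined to $q_g$. If the later samples in $A$ have no hit, then no milestone inside it is joined to $q_g$ either. So the problem is unsolved at time $N$ with probability at least a constant times $\pi(N)$. □

### 4.2. An example that defeats goal biasing

That argument isolates the goal. In MCR the start is also vulnerable, because a branch that has entered an unnecessary obstacle can return and surround it.

**Theorem 3.** *For every choice of the parameters in Theorem 1, there is a regular instance with two convex obstacles on which $\Pr(\tau>N)\ge N^{-\gamma-o(1)}$, even if $q_g$ is sampled with a fixed probability below 1 and arbitrary extra edges to $q_g$ are added.*

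*Proof.* In $[0,1]^d$ take $q_s=(\frac14,\frac12,\dots,\frac12)$ and $q_g=q_s+\frac12e_1$. Put $\ell=\frac12\min(\delta,\frac14)$ and $\epsilon=\ell/(4\beta)$. The obstacles are
$$O_1=B(q_s+2\epsilon e_1,\epsilon),\qquad O_2=\{0.6<x_1<0.7\}.$$
Every path meets $O_2$, and the optimum avoids $O_1$.

Let the first $N_{raise}+m$ samples fall very near $q_s+\ell e_1$. Every segment tested from $q_s$ meets $O_1$, so nothing is added while $k=0$. Once $k=1$, the samples become active milestones. Let the next samples walk back in tiny steps and shield $q_s$ at the radius of a core, as in Section 4.1.

All edges at $q_s$ now meet $O_1$. Until the problem is solved, every milestone except $q_g$ is active. If the later samples in the core have no hit, then $q_s$ is never again a parent or a neighbor, and every roadmap path to $q_g$ meets both obstacles. This lasts until time $N$ with probability at least $\pi(N)$. □

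## 5. A matching upper bound

We show that isolation of an endpoint accounts for the entire exponent. Once the components of both endpoints have a large constant number of milestones, they merge except on a much rarer event.

Throughout, the instance is regular and $\Lambda=\log^2N$. A probability is *negligible* if it is $N^{-\omega(1)}$. Constants may depend on everything except $N$.

### 5.1. Filling a chamber

We may add a small flat disk to $\Gamma$, so assume that the witness crosses $\Gamma$ at least once. Its crossings $z_1,\dots,z_{L-1}$ divide it into $L$ arcs. Choose $R$ so small that $\Gamma$ cuts each $B(z_i,2R)\subset F$ into two halves along a nearly flat graph.

The *chamber* $\Omega_i$ consists of the halves of $B(z_{i-1},R)$ and $B(z_i,R)$ in which the $i$th arc begins and ends, where these exist, together with a thin neighborhood of the rest of the arc on which depth is bounded below. Fix small cores $A_i$ with $2A_i\subset\Omega_i$. Center $A_1$ at $q_s$ and $A_L$ at $q_g$.

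**Lemma 2.** *Let $1/N\le u=o(1)$. Suppose that at a stopping time, $\Omega_i$ contains an active milestone of depth at least $u$. Except with negligible probability, within further time $\Lambda u^{-d}/4$ either the epoch ends, or every point of $\Omega_i$ of depth at least $u$ has an active milestone within $\kappa u$.*

*Proof.* Fix a target point. Near a crossing, depth grows linearly along the normal, and elsewhere it is bounded below. So there is a chain of $O(\log N)$ balls $D_j$ with radii $\Omega(u)$, where the first contains the milestone, the last has radius $\kappa u/2$ about the target, and
$$\operatorname{diam}(D_j\cup D_{j+1})\le\kappa\,\mathrm{depth}(x)\quad\text{for all }x\in D_{j+1}.$$
Once $D_j$ contains an active milestone, the next sample in $D_{j+1}$ becomes one, by Lemma 1(c). Each step occurs at rate $\Omega(u^d)$, so the chain is unfinished with probability $e^{-\Omega(\Lambda)}$. Take a union bound over a $\kappa u/2$-net of targets. □

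### 5.2. The endpoints acquire neighbors

**Lemma 3.** *Fix an integer $\nu$ and an endpoint $q$. The probability that the core at $q$ has been occupied for total time $t$, while the component of $q$ still has fewer than $\nu$ milestones in that core, is at most $t^{-\gamma+o(1)}$.*

*Proof.* Use a clock that runs only while the core is occupied. Occupancy is determined by the past, so on this clock the samples in the core are Poisson. Continue them independently if the clock stops for good. Apart from $q$, the milestones in the core are these samples and at most $n$ *exceptional* ones, one for each epoch.

Call $q$ a *descendant*, and likewise any milestone of the core that has a descendant among its $m$ nearest predecessors. Descendants belong to the component of $q$. Call all other milestones *blockers*. A blocker $x$ in the core has $m$ earlier blockers in
$$B(x,|x-q|)\subset B(q,2|x-q|).\tag{2}$$

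Fix a large integer $P$ and a small $\theta>0$, and put $T=t^{1/P}$. For $0\le i<P$, let $B(q,\varrho_i)$ have volume $T^{-i-\theta}$. Put $J=\lceil\gamma P/\theta\rceil$. Except with probability $O(t^{-\gamma})$, each of these balls receives at most $J$ samples by its time $T^i$.

In that case no blocker lies within $\varrho_i'=2^{-J-n}\varrho_i$ of $q$ at time $T^i$. Otherwise repeated use of (2) would give $J+n+1$ blockers in $B(q,\varrho_i)$.

If there are fewer than $\nu$ descendants, then at least $P-\nu-n$ of the periods $(T^i,T^{i+1}]$ produce neither a descendant nor an exceptional milestone. In such a period every sample within $\varrho_i'/2$ of $q$ is a blocker. Its $m$ blockers from (2) must be samples of the same period. Thus the samples of that period in $B(q,\varrho'_i)$, taken alone, have no hit.

These no-hit events are independent, and each has probability $\pi(\Theta(T^{1-\theta}))$. The total probability is at most
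$$O(t^{-\gamma})+2^P\,T^{-\gamma(1-\theta)(P-\nu-n)+o(1)}.$$
Since $P$ and $\theta$ are arbitrary, the lemma follows. □

### 5.3. Windows, boxes and anchors

Fix $\eta>0$. A *window* is a time interval $[a,4b]\subset[N^{2/3},N]$ with $b=aN^\eta$. It is *calm* if the problem remains unsolved, the epoch does not change, and no core changes occupancy. All probability bounds below refer to the event that the window is calm and the assertion fails. We do not condition on calmness. Property (B) is in force except with negligible probability. Put
$$\rho=a^{-1/d},\quad h_t=(\Lambda/t)^{1/d},\quad h=h_b,\quad a'=a\Lambda^{d+2},\quad K=\lceil\Lambda^{d+4}\rceil,\quad M=\lceil\Lambda^{6d+22}\rceil .$$
Call a chamber occupied when its core is. The following hold except with negligible probability.

**(W1)** At each time $t\in[2a,4b]$, every point of depth at least $h_t$ in an occupied chamber has an active milestone within $\kappa h_t$. New milestones at such points are therefore exactly the samples.

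**(W2)** During $[a,3b]$, an unoccupied chamber has no active milestone of depth at least $h$.

**(W3)** At each time $t$ in the window, every ball of radius $t^{-1/d}$ contains $O(\Lambda)$ milestones.

For (W1), apply Lemma 2 at time $a$ with $u=h_{2t}$, for $t=2a,4a,8a,\dots$. For (W2), apply it at the first violation: the core would then become occupied. Lemma 1(b) and Poisson tail bounds give (W3).

Let a ball of radius $r$ have volume $1/(30b)$. An *anchor* is a milestone born by time $b$ that has no other milestone within $r$ at time $3b$. A *box* is a cube of side $\rho$, divided into cubical *tiles* of side $s\in[r/(4\sqrt d),r/(2\sqrt d)]$. During $[b,3b]$, an anchor is the nearest milestone to every point of its tile. The *halo* of a box is its $\rho$-neighborhood.

In each occupied chamber, fix a connected system of $O(N)$ *inner boxes* at depth at least $\rho/10$, in which neighboring boxes share a ball of radius $\rho/10$. Arrange that every ball of radius $\rho/10$ centered in the core lies in one box. From the core, the boxes follow fixed curves to the normal lines at the adjacent crossings. Each such sequence ends in a box aligned with the normal, at distance $\rho/5$ from the crossing.

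If $\Omega_i$ is occupied and $i<L$, add an aligned *crossing box* at $z_i$. Center it at $z_i$ if $\Omega_{i+1}$ is occupied. Otherwise push it back into $\Omega_i$ until it protrudes only $3h$ beyond the tangent plane. Within its halo, $\Gamma$ is at distance $O(\rho^2)=o(h)$ from that plane.

**(W4)** A milestone born in a halo at time $t\in[2a,3b]$ has a parent edge of length at most $6h_t$. From time $b$ on, every point of a box is within $6h$ of a milestone.

Indeed, by (W2) the new milestone is within $h\le2h_t$ of an occupied chamber. It is thus within $5h_t$ of a point covered by (W1), and Lemma 1(a) applies. The second assertion follows from (W1) and the placement of the boxes.

**(W5)** Except with negligible probability, every overlap of neighboring boxes contains at least $3M$ anchors.

Indeed, it contains $\Omega(N^\eta)$ disjoint balls of radius $2r$, in which milestones and samples coincide after time $a'$. Independently and with constant probability, each ball receives exactly one sample during $(a',3b]$, arriving before $b$ and within $r$ of its center. By (W3), fewer than $K$ of the balls contain an older milestone.

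### 5.4. Small components grow

**Lemma 4.** *There is a constant $\nu$ with the following property. Suppose that a component specified at time $a$ has at least $\nu$ milestones in an occupied core. Except with probability $O(N^{-\gamma-1})$, by time $b$ it contains $M$ anchors of one inner box.*

*Proof.* Let a ball of radius $\sigma$ have volume $V_*=N^{-\eta/2}/a$. By Lemma 1(b) and a union bound, there is a constant $J$ such that every ball of radius $2\sigma$ has at most $J$ milestones at time $a$, except with probability $O(N^{-\gamma-1})$. We can then choose $\nu/J$ milestones of the component, in the core, whose $\sigma$-balls are disjoint. Put $g=12d+45$ and $T=N^{\eta/(12(J+g))}$.

A *seed* of volume $V$ is a ball of that volume, centered at a milestone, whose milestones all belong to the component and lie in the concentric ball of volume $VT^{-3}$.

Each chosen milestone is the center of a seed with $V_*T^{-3J}\le V\le V_*$. To see this, note that one of $J$ successive annuli of volume ratio $T^3$ is empty. The milestones inside that annulus are connected, because each one except the oldest has its nearest predecessor among them.

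Observe a seed with center $x$ and radius $R_0$ for time $T/V$. Consider the $\Theta(\log T)$ radii $R_j=9^{-j}R_0$ whose balls have volume at least $VT^{-1/2}$. All these balls receive a sample, except with negligible probability. Let $E_j$ be the event that the first sample in $B(x,R_j)$ is at distance between $R_j/9$ and $R_j/3$ from $x$. The nearest predecessor of that sample is then an original milestone of the seed, so the sample joins the component.

The $E_j$ have equal positive probability, and they are independent. Indeed, the later events depend only on the sequence of positions in $B(x,R_{j+1})$, whereas $E_j$ depends on that ball only through its first arrival time. By Chernoff's bound, at least $c\log T$ of the events occur with probability $1-T^{-\Omega(1)}$, for a constant $c>0$.

With probability $1-O(1/T)$, the balls of volume $VT^{-3}$ about all new samples in the seed are disjoint. We thus obtain $\lfloor c\log T\rfloor$ disjoint seeds of volume $VT^{-3}$, each containing just its center.

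Repeat this for $g$ generations. With probability $1-T^{-\Omega(1)}$ we obtain at least $2M$ seeds, of volume at least $N^{\eta/4}/b$, before time $b$. Their centers become anchors independently, each with probability at least $e^{-1/10}$. So at least $M$ do, except with negligible probability. They lie in one inner box because $\sigma=o(\rho)$.

These experiments are independent for the $\nu/J$ disjoint balls. Each fails with probability $N^{-c'}$ at most, where $c'>0$ does not depend on $\nu$. A large $\nu$ completes the proof. □

### 5.5. Large components merge

Let $Z$ be a union of components. A tile *belongs to* $Z$ if at least half of its volume has its nearest milestone in $Z$. Say that $Z$ *splits* a box if at least $M$ tiles belong to it and at least $M$ do not. Divide each of $[b,2b]$ and $[2b,3b]$ into $K$ equal *rounds*.

**Lemma 5.** *Except with negligible probability:*

*(a) For each inner box, some round in $[b,2b]$ begins with no union of components splitting it.*

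*(b) For each crossing box, some round in $[2b,3b]$ begins with the blue component not splitting it.*

*Proof.* We first bound the number of components, and then show that a split forces a merger.

*Few components.* A *root* is a milestone of the halo born by time $a'$. By (W3) there are fewer than $K$ roots. Starting at any milestone within $\rho/2$ of the box and born by time $3b$, follow parent edges until a root is reached or the halo is left.

By (W4) and Lemma 1(a), the part of this chain born during $(t,2t]$ gives a time-ordered sequence of samples with gaps $O(h_t)$. The expected number of such sequences of length $\ell$ is at most $2t\,O(\Lambda)^{\ell-1}/\ell!$. This is negligible when $\ell$ is a large multiple of $\Lambda$. Summing over $t=a',2a',4a',\dots$, the chain has total length
$$O(\Lambda h_{a'})=O(\rho\Lambda^{-1/d})=o(\rho).$$
It therefore ends at a root. Consequently, fewer than $K$ mergers between components coming within $\rho/2$ of the box can occur during $[b,3b]$.

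*Pairs that bridge a split.* Suppose that $Z$ splits the box at the start of a round. In a cubical grid, a set $X$ of at most half the cells has at least $|X|^{1-1/d}$ boundary edges (Bollobás and Leader, 1991). So at least $\sqrt M$ pairs of adjacent tiles have exactly one tile belonging to $Z$. Select $\Omega(\sqrt M/\Lambda)$ pairs whose $(6\beta+7)h$-neighborhoods are disjoint.

Let $D$ be the union of one selected pair. Let $\Pi$ be the set of $(x,x')\in D^2$ such that

- the nearest milestone to $x$ is in $Z$,
- the nearest milestone to $x'$ is not in $Z$, and
- $x'$ is closer to $x$ than to any milestone.

We claim that
$$\operatorname{vol}(\Pi)=\Omega(s^{2d}\Lambda^{-d-1}).\tag{3}$$
Choose $y,y'$ independently and uniformly in $D$. They satisfy the first two conditions with probability at least $1/16$. Divide $yy'$ into $\ell$ equal steps at $y_0,\dots,y_\ell$. Each $y_j$ has density at most $2^d/\operatorname{vol}(D)$. By (W3), the probability that some $y_j$ is within $\operatorname{diam}(D)/\ell$ of a milestone is $O(\Lambda\ell^{1-d})$. Since $d\ge2$, this is below $1/32$ for some $\ell=O(\Lambda)$.

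So with probability at least $1/32$, some $(y_j,y_{j+1})$ lies in $\Pi$. Each of the $\ell$ maps $(y,y')\mapsto(y_j,y_{j+1})$ has Jacobian $\ell^{-d}$, which proves (3).

*A merger occurs.* Call $D$ *successful* if exactly two samples fall in its $(6\beta+7)h$-neighborhood during the round, and in order of arrival they form a pair $(x,x')\in\Pi$. Given the past, these events are independent. Each has probability
$$\tfrac12(b/K)^2\operatorname{vol}(\Pi)\,e^{-O(\Lambda/K)}=\Omega(\Lambda^{-3d-9}).$$
There are $\Omega(\Lambda^{3d+10})$ of them, so one occurs except with negligible probability.

By (W4) and Lemma 1(a), no other sample of the round creates a milestone within $7h$ of a successful $D$. Both $x$ and $x'$ become milestones, by (W1) in case (a) and by two uses of (B) in case (b). The milestone $x$ is joined to its nearest predecessor, which is in $Z$. The two nearest predecessors of $x'$ are $x$ and a milestone outside $Z$. Since $m\ge2$, it is joined to both.

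Thus every round that begins with a split produces a merger. This cannot happen in all $K$ rounds. □

### 5.6. Reaching the goal

**Lemma 6.** *Suppose that at the start of a calm window, $A_i$ contains $\nu$ blue milestones. Except with probability $O(N^{-\gamma-1})$, the following hold at its end.*

*(a) If $i<L$, then $A_{i+1}$ contains $\nu$ blue milestones.*

*(b) Any specified component that began with $\nu$ milestones in $A_i$ is blue.*

*Proof.* By Lemma 5(a), from time $2b$ on, a component with $M$ anchors in an inner box contains all but fewer than $M$ of that box's anchors. Otherwise its earlier milestones would have split the box at the start of every round in $[b,2b]$. By (W5), the component then has $M$ anchors in each neighboring box, and the argument propagates through the chamber. Together with Lemma 4 this proves (b), since two such components share an anchor.

It also shows that the blue component has $M$ anchors in the crossing box at $z_i$ by time $2b$. By Lemma 5(b), some later round begins with fewer than $M$ tiles of that box not belonging to it.

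If $\Omega_{i+1}$ is occupied, the blue component then has $M$ anchors in one of its inner boxes. Propagation to $A_{i+1}$ proves (a).

Otherwise, consider the first such round. The layer of tiles farthest inside $\Omega_{i+1}$ has at least $N^{\eta/2}$ members. Choose $M$ of them that belong to the blue component and have disjoint $(6\beta+7)h$-neighborhoods. Independently, with probability $\Omega(1/K)$, each neighborhood receives exactly one sample in the round, at a point of the tile whose nearest milestone is blue. Except with negligible probability this happens somewhere. By (W4) and (B), that sample becomes an active milestone of depth at least $h$, contradicting (W2). □

*Proof of the upper bound in Theorem 1.* Fix $0<\varepsilon<1/3$. Put $W=n(L+1)+L$ and $\eta=\varepsilon/(3W)$, and take $\nu$ from Lemma 4. Suppose that the problem is unsolved at time $N$. Among consecutive windows, at most $n(L+1)$ fail to be calm.

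1. The core $A_1$ is always occupied. By Lemma 3, it contains $\nu$ blue milestones at time $N^{1-\varepsilon}$.
2. Run $W$ consecutive windows, ending at a time $t_1$. At least $L$ are calm, so by Lemma 6(a) the core $A_L$ then contains $\nu$ blue milestones.
3. This core now remains occupied. By Lemma 3, the component of $q_g$ has $\nu$ milestones in it at time $2t_1$.
4. Run $W$ further windows. One is calm, so $q_g$ becomes blue by Lemma 6(b).

The schedule ends at time $2\cdot16^WN^{1-\varepsilon/3}<N$, so one of these steps must have failed. The probability of that is at most $N^{-\gamma(1-\varepsilon)+o(1)}$. Since $\varepsilon$ is arbitrary, the theorem follows. □

## 6. Extensions and open problems

### 6.1. Ordinary roadmaps

The *incremental $m$-nearest PRM* starts with $q_s$ and $q_g$. It keeps every collision-free uniform sample and adds those segments to its $m$ nearest predecessors that are collision-free.

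**Theorem 4.** *Let $m,d\ge2$ and let the obstacles be arbitrary open sets. Suppose that $q_sq_g$ is blocked and that some path has positive clearance from the obstacles and from $\partial\mathcal C$. Then this PRM fails after $N$ samples with probability $N^{-\gamma(m,d)+o(1)}$.*

*Proof.* The milestones in the free neighborhood $F$ are always exactly the samples there, together with the endpoints. So Section 4.1 applies unchanged. For the upper bound, use one chamber containing both cores, regard these as always occupied, and call the nearest predecessor the parent. There are no exceptional milestones or crossing boxes, and (W1), (W3) and (W4) follow directly from Poisson tail bounds. Apply Lemma 3 to both endpoints, followed by Lemma 6(b) in a single window. □

### 6.2. Recovering an exponential rate

Hauser's fixed-radius rule does converge exponentially on clear instances. Cover the witness by a finite chain of balls much smaller than the radius, the clearance and $\delta$. Suppose that one ball contains a blue milestone and a sample falls in the next. The sample's nearest active milestone is equal or adjacent to that blue milestone, by an edge in $F$. So (B) applies, and the chain advances with constant probability in each iteration.

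With the nearest-neighbor rule, restarting after a sufficiently large fixed number of iterations also gives an exponential rate. For very small failure probabilities, restarting therefore beats refining a single roadmap.

### 6.3. Open theoretical questions

1. What is the exact value of $\gamma(m,d)$? Does it tend to $m$ as $d\to\infty$?
2. Does the upper bound hold for all clear instances, however rough their boundaries?
3. How large must $N$ be before the power law dominates? Our bounds are asymptotic and give no useful estimate of this threshold.

## 7. Conclusion

On regular instances, the exact-search MCR planner with $m\ge2$ nearest neighbors is probabilistically complete, and its failure probability follows a power law whose exponent depends only on $m$ and $d$. The number of iterations has finite moments of every order below $\gamma$ and infinite moments of every order above it. For the published choice $m=10$ we have $\gamma\ge5/4$, so the mean is finite in every dimension $d\ge2$. No fixed number of neighbors gives exponential convergence.

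## References

Aldous D (2018) Random partitions of the plane via Poissonian coloring and a self-similar process of coalescing planar partitions. *Annals of Probability* 46(4).

Bollobás B and Leader I (1991) Edge-isoperimetric inequalities in the grid. *Combinatorica* 11: 299–314.

Daley DJ and Vere-Jones D (2003) *An Introduction to the Theory of Point Processes, Volume I*. 2nd edn. Springer.

Erickson L and LaValle S (2013) A simple, but NP-hard, motion planning problem. In: *AAAI Conference on Artificial Intelligence*.

Hauser K (2014) The minimum constraint removal problem with three robotics applications. *The International Journal of Robotics Research* 33(1): 5–17.

Hsu D, Latombe JC and Motwani R (1997) Path planning in expansive configuration spaces. In: *IEEE International Conference on Robotics and Automation*.

Karaman S and Frazzoli E (2011) Sampling-based algorithms for optimal motion planning. *The International Journal of Robotics Research* 30(7): 846–894.

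Kavraki LE, Kolountzakis MN and Latombe JC (1998) Analysis of probabilistic roadmaps for path planning. *IEEE Transactions on Robotics and Automation* 14(1): 166–171.

Kleinbort M, Solovey K, Littlefield Z, Bekris KE and Halperin D (2019) Probabilistic completeness of RRT for geometric and kinodynamic planning with forward propagation. *IEEE Robotics and Automation Letters* 4(2).

Kumar N, Lokshtanov D, Saurabh S, Suri S and Xue J (2022) Point separation and obstacle removal by finding and hitting odd cycles. arXiv:2203.08193.

LaValle SM and Kuffner JJ (2001) Randomized kinodynamic planning. *The International Journal of Robotics Research* 20(5).

Penrose MD and Wade AR (2008) Limit theory for the random on-line nearest-neighbor graph. *Random Structures and Algorithms* 32(2).

Shaw S, Curtis A, Kaelbling LP, Lozano-Pérez T and Roy N (2024) Towards practical finite sample bounds for motion planning in TAMP. arXiv:2407.17394.

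Solovey K and Kleinbort M (2020) The critical radius in sampling-based motion planning. *The International Journal of Robotics Research* 39. arXiv:1709.06290.

Thomas A, Mastrogiovanni F and Baglietto M (2026) Graph-based heuristics for minimum constraint removal in cluttered robot motion planning. arXiv:2610.12609.
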